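# Sharp error bounds for dissipative linear models of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy is lost when a linear model of a dissipative nonlinear system must itself be dissipative. The supply rate is quadratic, has $Q\le0$, and admits a strictly dissipative model. A stable baseline model is given, and its error is bounded uniformly over an energy-limited input set that contains sinusoidal bursts. If $Q<0$, or if $Q=0$ and $S$ is invertible, we give a closed-form perturbation that keeps the state matrix and always produces a strictly dissipative model. It multiplies the error bound by a factor arbitrarily close to $1+(\kappa+1)/(2\sqrt\kappa)$, apart from an $O(1/T)$ term on a finite horizon $T$. Here $\kappa$ is a condition number of the supply rate alone. If $\kappa=1$, or if there are at least two inputs and two outputs, linear models of arbitrary order cannot guarantee a smaller factor. For the remaining nonsingular supply rates in our class with at least two inputs and two outputs, no factor independent of the system exists.

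**Keywords:** dissipativity, identification, nonlinear systems, passivity enforcement, Kantorovich inequality.

## I. Introduction

A model intended for control design should retain the structural properties that the design will use. Dissipativity is one such property, and standard identification methods need not preserve it [2]. Imposing it afterwards can worsen the fit, so one would like to know in advance how large the loss can be.

Sivaranjani, Agarwal and Gupta [1] proposed a two-stage method for a nonlinear system known to be $QSR$-dissipative. They identify a linear baseline with squared error below $\bar\delta_y$ on an input set $\mathcal U$, and then perturb its output matrix. Their Theorem 2 states that, if a certain nonconvex program is feasible, the new model is strictly dissipative and has squared error below $(1+\beta)\bar\delta_y$. The number $\beta$ depends on the solution of the program and has no a priori bound. Moreover, the program is infeasible unless $R>0$, which excludes passivity (Remark 2).

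In this paper we remove the feasibility hypothesis and determine the best $\beta$. We assume that $Q\le0$, that some strictly dissipative model exists, that the baseline is stable, and that $\mathcal U$ is energy-limited and contains sinusoidal bursts. On the infinite horizon, the results are as follows.

- If $Q<0$, or if $Q=0$ and $S$ is invertible, an explicit perturbation achieves every
$$\beta>k(k+2),\qquad k=\frac{\kappa+1}{2\sqrt\kappa},$$
where $\kappa$ depends only on $(Q,S,R)$. For the five standard classes listed in [1], $\kappa=1$ and the threshold is $3$.
- If $\kappa=1$, or if there are at least two inputs and two outputs, no $\beta<k(k+2)$ can be guaranteed. This remains true if the system is known exactly and the linear model may have any order.
- For the other supply rates, an explicit perturbation gives a $\beta$ that depends on the baseline. Such dependence is unavoidable if the supply rate is nonsingular and there are at least two inputs and two outputs.

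Dissipativity of the nonlinear system is prior knowledge in the problem statement of [1], although it also appears among the conclusions of their theorem. We use it as a hypothesis and do not certify it from data.

Besides [1], the closest work is that of Xia, Antsaklis, Gupta and Zhu [3], who transfer dissipativity between a system and an approximation with norm-bounded error. For $\kappa=1$, our upper bound amounts to such an estimate followed by a classical feedthrough shift or gain scaling [4], [5]. We claim no novelty for those corrections. The baseline-dependent bound is Robinson's convexity argument [6], which gives a factor of order $\kappa$ when $Q<0$. Our contributions are the factor of order $\sqrt\kappa$, its exact constant, and the lower bounds.

Other methods compute passive or dissipative models numerically [7]–[10], extend the two-stage method to neural models [11], or bound the error of a best linear approximation without a dissipativity constraint [12]. To our knowledge, none determines the loss caused by that constraint. Our proofs use the Kantorovich inequality [13] and Bode's contour argument [14]. The energy-counting states in the lower bound resemble passivity observers [15].

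Section II sets up the problem. Section III gives the perturbation and the matching lower bound, and Section IV contains examples.

*Notation:* $A'$ and $A^*$ are the transpose and conjugate transpose, and $\operatorname{He}A=(A+A^*)/2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\operatorname{cond}$ for the spectral condition number, and $e_i$ for coordinate vectors. For signals, $\langle u,v\rangle_t=\int_0^tv^*u$ and $\|u\|_t^2=\langle u,u\rangle_t$. Linear models are real, finite-dimensional and time-invariant. One symbol denotes both a transfer function and its zero-state input-output map, and $\|\cdot\|_\infty$ is the $H_\infty$ norm.

## II. Problem Formulation

The unknown system is
$$S_{nl}:\quad \dot x=f(x,u),\quad y=g(x,u),\quad x(0)=0,\tag{1}$$
with $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. We require only that each admissible input produce a locally square-integrable output. For real matrices $Q=Q'$, $S$ and $R=R'$, the supply rate is
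$$w(u,y)=y^*Qy+2\operatorname{Re}(y^*Su)+u^*Ru .$$
It is called *nonsingular* if $\begin{bmatrix}Q&S\\S'&R\end{bmatrix}$ is nonsingular.

**Assumption 1.** $Q\le0$, and there is a real matrix $D_1$ with $w(u,D_1u)>0$ for all $u\ne0$.

A *tone of length $\tau$* is a signal equal to $\operatorname{Re}(\xi e^{j\omega t})$ on $[0,\tau]$ and to zero afterwards, where $\xi\in\mathbb C^m$ and $\omega\in\mathbb R$.

**Assumption 2.** A horizon $T\in(0,\infty]$ and a radius $r>0$ are given. Every $u\in\mathcal U$ has $\|u\|_T\le r$. The set $\mathcal U$ contains all tones of norm $r$ and length $T$. If $T=\infty$, it contains those of every sufficiently large finite length.

The ball of radius $r$ in $L_2[0,T]$ is an example. Amplitude-limited inputs are treated in Remark 2.

**Definition 1.** A system is *dissipative on $\mathcal U$* if its zero-state responses satisfy
$$\int_0^t w(u,y)\ge0\tag{2}$$
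for all $u\in\mathcal U$ and all finite $t\le T$. A linear model $(A,B,C,D)$ is *strictly dissipative* (SD) if there are $P>0$ and $\rho,\nu>0$ such that
$$\begin{bmatrix}A'P+PA-C'QC+\rho I&PB-\hat S\\B'P-\hat S'&-\hat R+\nu I\end{bmatrix}<0,\tag{3}$$
where $\hat S=C'S+C'QD$ and $\hat R=R+D'S+S'D+D'QD$.

Inequality (3) is the test used in [1]. It implies the usual integral condition (2), which we use in place of the pointwise inequality written there. It also forces $\hat R>0$, so the existence of $D_1$ is necessary for any SD model to exist.

**Remark 1.** We divide the supply rates satisfying Assumption 1 into three types.

- *Type I: $Q<0$.* Put $L=(-Q)^{-1/2}$, $M=(R-S'Q^{-1}S)^{1/2}$ and $D_c=-Q^{-1}S$. Completing the square gives
$$w(u,y)=|Mu|^2-|L^{-1}(y-D_cu)|^2,\tag{4}$$
where $M>0$ by Assumption 1. Define $\kappa=\operatorname{cond}L\cdot\operatorname{cond}M$.
- *Type II: $Q=0$, and $S$ is square and invertible.* Define $\kappa=\operatorname{cond}S$.
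- *Type III:* all others.

Passivity is of type II. Strict passivity, finite $\mathcal L_2$ gain, conicity and sector-boundedness are of type I. In these five classes the matrices are multiples of the identity, so $\kappa=1$.

**Problem $\mathcal P$.** Given a baseline model of a system that is dissipative on $\mathcal U$, find an SD linear model whose guaranteed error on $\mathcal U$ is the smallest possible multiple of the baseline error bound.

We use the strict Kalman–Yakubovich–Popov lemma, which needs no controllability assumption.

**Theorem 1** ([16])**.** *Let $A$ be Hurwitz, $Q\le0$, and $G(s)=C(sI-A)^{-1}B+D$. The model is SD if and only if $w(\xi,G(j\omega)\xi)>0$ for all nonzero $\xi\in\mathbb C^m$ and all $\omega\in\mathbb R\cup\{\infty\}$.*

The usual statement gives a symmetric $P$ with $\rho=\nu=0$. Strictness allows small positive $\rho,\nu$, and $A'P+PA<0$ gives $P>0$.

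## III. Identification of Dissipative Models

### Baseline linear model

As in [1], the first stage supplies a model $S_b=(\bar A,\bar B,\bar C,\bar D)$ with a uniform error bound. We assume that $\bar A$ is Hurwitz and that its transfer function $\bar G$ satisfies
$$\|\bar Gu-y\|_T\le\delta r\qquad\text{for all }u\in\mathcal U,\tag{5}$$
with $\delta>0$. Thus $\bar\delta_y=\delta^2r^2$. Put
$$\mu=\int_0^\infty t\,\|\bar Ce^{\bar At}\bar B\|\,dt,\qquad \delta_T=\delta+\frac{\mu}{T},$$
so that $\delta_\infty=\delta$.

For a linear model $H$ with feedthrough $D_H$ and convolution kernel $g_H$, define the Fejér mean
$$H^\tau(s)=D_H+\int_0^\tau(1-t/\tau)\,g_H(t)e^{-st}\,dt .$$
With $u_\xi(t)=\xi e^{j\omega t}$, Fubini's theorem gives
$$H^\tau(j\omega)\xi=\frac1\tau\int_0^\tau(Hu_\xi)(t)\,e^{-j\omega t}\,dt.\tag{6}$$
If $H$ is stable, then
$$\|H^\tau-H\|_\infty\le\frac1\tau\int_0^\infty t\,\|g_H(t)\|\,dt.\tag{7}$$

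**Lemma 1.** *Let Assumptions 1 and 2 and (5) hold, and let $S_{nl}$ be dissipative on $\mathcal U$. For each $\omega\in\mathbb R\cup\{\infty\}$ and $\xi\in\mathbb C^m$ there is $\eta\in\mathbb C^p$ with*
$$w(\xi,\eta)\ge0,\qquad|\eta-\bar G(j\omega)\xi|\le\delta_T|\xi|.$$

*Proof.* Let $\omega$ be finite. Take $\tau=T$, or $\tau$ large if $T=\infty$. On $[0,\tau]$ write $u_\xi=u_1+ju_2$ with $u_1,u_2$ real. Each $u_i$ is a multiple of a tone of norm $r$ in $\mathcal U$. Let $y_i$ be the same multiple of the response to that tone, and put $y=y_1+jy_2$. By homogeneity of $w$,
$$\int_0^\tau w(u_\xi,y)=\sum_{i=1}^2\int_0^\tau w(u_i,y_i)\ge0.$$
By (5), $\|y-\bar Gu_\xi\|_\tau\le\delta\sqrt\tau\,|\xi|$.

Set $\eta=\tau^{-1}\int_0^\tau y(t)e^{-j\omega t}dt$. We have $w(u_\xi,y)=w(\xi,ye^{-j\omega t})$, and $w$ is concave in its second argument. Jensen's inequality therefore gives $w(\xi,\eta)\ge0$. By (6) and Cauchy–Schwarz, $|\eta-\bar G^\tau(j\omega)\xi|\le\delta|\xi|$. Now apply (7). The cases $T=\infty$ and $\omega=\infty$ follow by taking limit points of $\eta$. ∎

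### Perturbed linear model

For $d>0$ we define a model $S_l(d)=(\bar A,B,C,D)$ with transfer function $G$. For types I and II, put
$$k=\frac{\kappa+1}{2\sqrt\kappa}=\cosh\left(\tfrac12\log\kappa\right).$$

*Type I.* For $\theta>0$ consider the symmetric matrices
$$X=\operatorname{arsinh}\big(L/\sqrt{d\theta}\big),\qquad Y=\operatorname{arsinh}\big(M\sqrt{\theta/d}\big).$$
Choose $\theta$ so that
$$\lambda_{\min}(X)+\lambda_{\max}(X)=\lambda_{\min}(Y)+\lambda_{\max}(Y).\tag{8}$$
There is exactly one solution: as $\theta$ grows, the left side decreases from $\infty$ to $0$ and the right side increases from $0$ to $\infty$. With $L_d=(L^2+d\theta I)^{1/2}$ and $M_d=(M^2+d\theta^{-1}I)^{1/2}$, set
$$B=\bar BM_d^{-1}M,\quad C=LL_d^{-1}\bar C,\quad D=D_c+LL_d^{-1}(\bar D-D_c)M_d^{-1}M.\tag{9}$$
If $M$ is a multiple of the identity, the scalar factor in $B$ can be moved into $C$.

*Type II.* Write $S=JN$ with $J$ orthogonal and $N>0$. Set
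$$B=\bar B,\qquad C=\bar C,\qquad D=\bar D+kdJ.\tag{10}$$

*Type III.* By Assumption 1 and compactness, there is $\alpha>0$ such that $w(\xi,D_1\xi+h)>0$ for all complex $\xi\ne0$ and $|h|\le\alpha|\xi|$. Set
$$B=\bar B,\quad C=\frac{\alpha\bar C}{\alpha+d},\quad D=\frac{\alpha\bar D+dD_1}{\alpha+d},\qquad k=\frac{\|\bar G-D_1\|_\infty}{\alpha}.\tag{11}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $S_{nl}$ be dissipative on $\mathcal U$, and let the stable baseline satisfy (5). Then:*

*(i) $S_l(d)$ is SD for every $d>\delta_T$.*

*(ii) Whenever $S_l(d)$ is SD, $\|G-\bar G\|_\infty\le kd$.*

*(iii) Whenever $S_l(d)$ is SD, $\|Gu-y\|_T\le(\delta+kd)r$ for all $u\in\mathcal U$. In particular, if $T=\infty$ and $\beta>k(k+2)$, some $S_l(d)$ is SD and satisfies*
$$\|Gu-y\|_T^2<(1+\beta)\bar\delta_y\qquad\text{for all }u\in\mathcal U.$$

*Proof.* (i) Fix $\omega$ and $\xi\ne0$, and take $\eta$ from Lemma 1. We verify the condition of Theorem 1, omitting the argument $j\omega$.

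For type I, (4) gives $|L^{-1}(\eta-D_c\xi)|\le|M\xi|$. Hence, for each nonzero $\zeta\in\mathbb C^p$,
$$|\zeta^*(\bar G-D_c)\xi|<|L\zeta||M\xi|+d|\zeta||\xi|\le|L_d\zeta||M_d\xi|.$$
The last step is Cauchy–Schwarz in $\mathbb R^2$. It follows that
$$K=L_d^{-1}(\bar G-D_c)M_d^{-1}$$
has norm less than one at every frequency. By (9), $G=D_c+LKM$, so
$$w(\xi,G\xi)=|M\xi|^2-|KM\xi|^2>0.\tag{12}$$

For type II, let $n_-$ and $n_+$ be the extreme eigenvalues of $N$. Since $(n_+I-N)(N-n_-I)\ge0$,
$$(n_++n_-)\,\xi^*N\xi\ge|N\xi|^2+n_+n_-|\xi|^2\ge2\sqrt{n_+n_-}\,|N\xi||\xi|.$$
This is the Kantorovich inequality $k\,\xi^*N\xi\ge|S\xi||\xi|$. Therefore
$$w(\xi,G\xi)=w(\xi,\eta)+2\operatorname{Re}\big((\bar G\xi-\eta)^*S\xi\big)+2kd\,\xi^*N\xi\ge2(d-\delta_T)|S\xi||\xi|>0.$$

For type III, put $h=(\alpha/d)(\bar G\xi-\eta)$, so that $|h|\le\alpha|\xi|$. Then
$$G\xi=\frac{\alpha}{\alpha+d}\,\eta+\frac{d}{\alpha+d}\,(D_1\xi+h),$$
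and concavity gives $w(\xi,G\xi)>0$.

(ii) For types II and III, the bound is immediate from (10) and (11).

For type I, Theorem 1 and the identity in (12) give $\|K\|_\infty\le1$. By construction,
$$L=\sqrt{d\theta}\sinh X,\quad L_d=\sqrt{d\theta}\cosh X,\quad M=\sqrt{d/\theta}\sinh Y,\quad M_d=\sqrt{d/\theta}\cosh Y.$$
Consequently,
$$\bar G-G=d\big[(\cosh X)K\cosh Y-(\sinh X)K\sinh Y\big]=\frac d2\big(e^XKe^{-Y}+e^{-X}Ke^Y\big).\tag{13}$$
The last expression is unchanged if the same multiple of the identity is subtracted from $X$ and $Y$. Subtract the common midpoint of their spectra, which exists by (8), and call the results $X_0$ and $Y_0$.

The derivative of $\operatorname{arsinh}t$ is at most $1/t$ for $t>0$. Hence
$$\|X_0\|\le\tfrac12\log\operatorname{cond}L,\qquad\|Y_0\|\le\tfrac12\log\operatorname{cond}M.$$
The middle expression of (13), with $X_0,Y_0$ in place of $X,Y$, now gives
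$$\|\bar G-G\|_\infty\le d\big(\cosh\|X_0\|\cosh\|Y_0\|+\sinh\|X_0\|\sinh\|Y_0\|\big)=d\cosh(\|X_0\|+\|Y_0\|)\le kd.$$

(iii) Combine (5), part (ii) and $\|u\|_T\le r$. For $T=\infty$, take $d>\delta$ sufficiently close to $\delta$ and use $(1+k)^2=1+k(k+2)$. ∎

The value of $\delta$ need not be known in order to find the model.

**Algorithm 1** (Construction of the dissipative model)

*Input:* a stable baseline, $(Q,S,R)$, and a tolerance $\epsilon_0>0$.

1. Set $d_-=0$ and $d_+=1$.
2. While $S_l(d_+)$ fails (3), set $d_-\leftarrow d_+$ and then double $d_+$.
3. While $d_+-d_->\epsilon_0$, test (3) at the midpoint. Replace $d_+$ by the midpoint if the test succeeds, and replace $d_-$ otherwise.
4. Return $S_l(d_+)$.

By Theorem 2(i), every rejected value is at most $\delta_T$. The algorithm therefore stops with an SD model and with $d_+\le\delta_T+\epsilon_0$.

### Optimality of the error bound

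Call a real matrix $D_0$ a *contact gain* if
$$R_0=R+D_0'S+S'D_0+D_0'QD_0$$
is positive semidefinite and singular. With $F=QD_0+S$, real vectors satisfy
$$w(u,D_0u+h)=u'R_0u+2h'Fu+h'Qh.\tag{14}$$
If $R_0u=0$ and $Fu=0$, then $w(u,\cdot)\le0$, so $u=0$ by Assumption 1. Thus $F$ is injective on $\ker R_0$. Let $\kappa(D_0)$ be the condition number of this restriction.

**Lemma 2.** *For types I and II with $\min(m,p)\ge2$ or $\kappa=1$, there is a contact gain with $\kappa(D_0)\ge\kappa$. For a nonsingular supply rate of type III with $\min(m,p)\ge2$, there are contact gains with arbitrarily large $\kappa(D_0)$.*

*Proof.* For type I, let $u_1,u_2$ be orthonormal eigenvectors of $M$ for its largest and smallest eigenvalues. Let $z_1,z_2$ be orthonormal eigenvectors of $L$ for its smallest and largest eigenvalues. Put
$$K_0=z_1u_1'+z_2u_2',\qquad D_0=D_c+LK_0M.$$
Then $R_0=M(I-K_0'K_0)M\ge0$ annihilates $u_1$ and $u_2$. Also $F=-L^{-1}K_0M$, so $|Fu_1|/|Fu_2|=\kappa$. If $\kappa=1$, the choice $K_0=z_1u_1'$ suffices in every dimension.

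For type II, $D_0=-\frac12(S')^{-1}R$ gives $R_0=0$ and $F=S$.

For type III, we change variables by $u=N_1\tilde u$ and $y=N_2\tilde y+N_3\tilde u$, with $N_1,N_2$ invertible. Such a change maps contact gains to contact gains and replaces $F$ by $N_2'FN_1$. It alters $\kappa(D_0)$ by at most a fixed factor.

Let $y_a$ be the component of $y$ in $\ker Q$, of dimension $l\ge1$. Completing the square in the other component gives
$$w=-|y_b|^2+2y_a'S_au+u'R_au.$$
By nonsingularity, $S_a$ has full row rank, so we may use coordinates $(u_a,u_b)$ with $u_a=S_au$. A shift of $y_a$ absorbs the terms of $u'R_au$ that contain $u_a$. The remaining form in $u_b$ is positive definite by Assumption 1. We may therefore assume that
$$w=2y_a'u_a+|u_b|^2-|y_b|^2.$$
At least one of $u_b,y_b$ is present, since the type is not II. If one is absent, then $l\ge2$.

For real $\lambda$, define $D_0$ by
$$y_{a1}=\tfrac12\lambda^2u_{a1}+\lambda u_{b1},\qquad y_{b1}=\lambda u_{a1}+u_{b1},$$
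omitting absent variables and setting all other outputs to zero. Here $Fu=(u_a,-y_b)$. There are three cases.

- If both $u_b$ and $y_b$ are present, then $u'R_0u=|u_b|^2-u_{b1}^2$. Use the kernel vectors $e_{a1}$ and $e_{b1}$.
- If $u_b$ is absent, then $R_0=0$. Use $e_{a1}$ and $e_{a2}$.
- If $y_b$ is absent, then $u'R_0u=(\lambda u_{a1}+u_{b1})^2+|u_b|^2-u_{b1}^2$. Use $e_{a2}$ and $e_{a1}-\lambda e_{b1}$.

In each case the two values of $|Fu|/|u|$ have ratio $\sqrt{1+\lambda^2}$. ∎

**Theorem 3.** *Let Assumption 1 hold and let $\gamma>0$. Suppose that either*

*(a) the type is I or II, $\gamma<1+k$, and $\min(m,p)\ge2$ or $\kappa=1$; or*

*(b) the supply rate is nonsingular of type III, and $\min(m,p)\ge2$.*

*Then there exist $\delta>0$, $T_0<\infty$, a stable baseline $\bar G$, and a system (1) with smooth $f,g$ and an equilibrium at the origin, with the following properties. For every $T\in[T_0,\infty]$, with $\mathcal U$ the unit ball of $L_2[0,T]$:*

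*(i) $S_{nl}$ satisfies (2), in fact for all locally square-integrable inputs and all $t\ge0$.*

*(ii) $\|\bar Gu-y\|_T\le\delta$ for all $u\in\mathcal U$.*

*(iii) Every linear model $H$, of any order, that is dissipative on $\mathcal U$ has $\|Hu-y\|_T>\gamma\delta$ for some $u\in\mathcal U$.*

The baseline will violate dissipativity on a wide frequency band. A nonlinear system can repair this cheaply, using a correction that stops when its energy budget is spent. An equally cheap linear repair would need a $90^\circ$ phase shift between two channels across the whole band, which causality prevents.

*Proof.* We first construct the two systems and then verify the three statements.

*Constants.* Take a contact gain $D_0$, and let the $q$ columns of $V$ be an orthonormal basis of $\ker R_0$. By the singular value decomposition, we can arrange that
$$FV=O\Sigma,\qquad O'O=I,\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q),\qquad\sigma_1\ge\dots\ge\sigma_q>0.$$
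Multiply $w$ by a positive constant so that $\sigma_1\sigma_q=1$, and put
$$k_0=\frac{\sigma_1+\sigma_q}{2}=\frac{\kappa(D_0)+1}{2\sqrt{\kappa(D_0)}}.$$
By Lemma 2, we can choose $D_0$ with $\gamma<1+k_0$. Fix $\varepsilon\in(0,1/8)$ so small that
$$k_\varepsilon=k_0(1-8\varepsilon)-\pi k_0(2+k_0)\varepsilon,\qquad r_\varepsilon=(1-\varepsilon-3\sigma_1^2\varepsilon)^{1/2}$$
are positive and satisfy
$$(1+k_\varepsilon)r_\varepsilon>\gamma.\tag{15}$$
Put $\Gamma=2/\varepsilon+\sigma_1^2/\varepsilon^2$. Choose a band $\Omega=[\omega_1,\omega_2]\subset(0,\infty)$ with
$$\Gamma/(1+\omega_1^2)\le\varepsilon,\qquad\log(\omega_2/\omega_1)\ge1/\varepsilon.$$
Let $\xi_0=1$ if $q=1$, and otherwise let
$$\xi_0=\frac{\sqrt{\sigma_q}\,e_1+j\sqrt{\sigma_1}\,e_q}{\sqrt{2k_0}}.$$
In both cases, $|\xi_0|=|\Sigma\xi_0|=1$.

*The baseline.* We have $\xi_0^*(\Sigma^2-(1-\varepsilon)I)\xi_0=\varepsilon>0$. By a Schur complement, for large $\Lambda>0$ the matrix $(1-\varepsilon)I-\Lambda(I-\xi_0\xi_0^*)$ is therefore at most $\Sigma^2$. It is also at most $I$.

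Take a continuous function $\chi:[0,\infty]\to[0,1]$ that equals one on $\Omega$ and vanishes at $0$ and $\infty$. For $\omega\ge0$ define
$$Z_0(\omega)=(1-\varepsilon)I-\Lambda\big(I-\chi(\omega)\xi_0\xi_0^*\big)-\Big(\frac{\Gamma}{1+\omega^2}+4\varepsilon\Big)I,$$
and set $Z_0(-\omega)=\overline{Z_0(\omega)}$.

As a function of $(1-j\omega)/(1+j\omega)$, this is a continuous Hermitian function on the unit circle with real Fourier coefficients. By Fejér's theorem, it is uniformly within $\varepsilon$ of the Hermitian part of a real matrix polynomial in that variable. Hence there is a stable $q\times q$ linear model $\Delta$ such that
$$Z(\omega)=-\operatorname{He}\big(\Sigma\Delta(j\omega)\big)$$
is uniformly within $\varepsilon$ of $Z_0(\omega)$. In particular,
$$\xi_0^*Z(\omega)\xi_0\ge1-7\varepsilon\qquad\text{on }\Omega.\tag{16}$$

Let $W(s)=1/(s+1)$. At every frequency, $Z+(\Gamma|W|^2+3\varepsilon)I$ is at most $I$ and at most $\Sigma^2$. Apply Parseval's identity to a real signal $v$ truncated at time $t$. By causality,
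$$\langle\Delta v,\Sigma v\rangle_t\ge\Gamma\|Wv\|_t^2+3\varepsilon\|v\|_t^2-\min\{\|v\|_t^2,\|\Sigma v\|_t^2\}.\tag{17}$$
The baseline is $\bar G=D_0+\delta\,O\Delta V'$, with $\delta$ chosen below.

*The nonlinear system.* Take smooth functions $\varphi,\psi,\vartheta:\mathbb R\to[0,1]$ such that

- $\varphi=1$ on $(-\infty,1-\varepsilon]$ and $\varphi=0$ on $[1,\infty)$;
- $\psi=0$ on $(-\infty,\varepsilon]$ and $\psi=1$ on $[2\varepsilon,\infty)$;
- $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[1+\varepsilon,\infty)$.

The state consists of the states of $\Delta$ and $W$, driven by $v=V'u$, and three scalars $a,b,c$. Define
$$\begin{aligned}
&\dot a=|v|^2,\qquad\dot b=|z|^2,\qquad\dot c=|Wv|^2,\\
&z=\varphi(b)\big[(1-\psi(c))\Sigma v-\psi(c)v\big],\\
&h=\Delta v+z+\vartheta(a)\Sigma^{-1}v,\qquad y=D_0u+\delta\,Oh.
\end{aligned}\tag{18}$$
This system is smooth and has an equilibrium at the origin. From the zero state, $a,b,c$ are nondecreasing and $b\le1$, so solutions exist for all time. Since $\sigma_1\ge1$, we have $|z|\le\sigma_1|v|$. Thus $\|h\|_t\le c_1\|v\|_t$ with $c_1=\|\Delta\|_\infty+2\sigma_1$.

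(i) We claim that $\langle h,\Sigma v\rangle_t\ge\varepsilon a(t)$. In what follows, $a,b,c$ are evaluated at $t$. The last term of $h$ contributes
$$\int_0^{a}\vartheta\ \ge\ \max\{a-1-\varepsilon,0\}.$$
We combine this with (17) in three cases.

- If $c\le\varepsilon$ and $b\le1-\varepsilon$, then $z=\Sigma v$ on $[0,t]$. Hence $\langle h,\Sigma v\rangle_t\ge3\varepsilon a$.
- If $c\le\varepsilon$ and $b>1-\varepsilon$, then $\langle z,\Sigma v\rangle_t=\int_0^t\varphi|\Sigma v|^2\ge b>1-\varepsilon$. Since $1-\varepsilon+\max\{a-1-\varepsilon,0\}\ge(1-2\varepsilon)a$, we get $\langle h,\Sigma v\rangle_t\ge\varepsilon a$.
- If $c>\varepsilon$, use $\langle z,\Sigma v\rangle_t\ge-\sigma_1\sqrt a\ge-\varepsilon a-\sigma_1^2/(4\varepsilon)$. Then
$$\langle h,\Sigma v\rangle_t\ge2\varepsilon a+\Gamma\varepsilon-1-\varepsilon-\frac{\sigma_1^2}{4\varepsilon}\ge2\varepsilon a.$$

This proves the claim. By (14),
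$$w(u,y)=u'R_0u+2\delta h'\Sigma v+2\delta h'O'F(u-Vv)+\delta^2h'O'QOh.$$
The matrix $R_0$ is positive definite on the orthogonal complement of its kernel. Completing the square in $u-Vv$ gives
$$w(u,y)\ge2\delta h'\Sigma v-c_0\delta^2|h|^2,$$
with $c_0>0$ independent of $\delta$. Therefore
$$\int_0^tw(u,y)\ge(2\delta\varepsilon-c_0c_1^2\delta^2)\,a(t).$$
We fix $\delta=\varepsilon/(c_0c_1^2)$, which proves (i).

(ii) For $u\in\mathcal U$ we have $a\le1$ up to time $T$, so $\vartheta(a)=0$. Thus $y-\bar Gu=\delta\,Oz$. Its norm is at most $\delta$ because $b\le1$.

(iii) By (7), choose $\tau$ with $\|\Sigma(\Delta^\tau-\Delta)\|_\infty\le\varepsilon$, and put $T_0=\tau+6$. Suppose that $H$ is dissipative on $\mathcal U$ and has error at most $\gamma\delta$ there. Define
$$E=\delta^{-1}O'(H-\bar G)V.$$
By (ii), the gain of $E$ on $L_2[0,\tau]$ is at most $1+\gamma\le2+k_0$. By (6), the same bound holds for $E^\tau$ on the imaginary axis. The function $E^\tau$ is entire and bounded in the right half-plane, so the bound holds throughout that half-plane.

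Apply (14) to the response of $H$ to $u=Vv$. Since $Q\le0$, dissipativity gives $\langle(\Delta+E)v,\Sigma v\rangle_\tau\ge0$ for all real $v\in L_2[0,\tau]$. Add these inequalities for the real and imaginary parts of $\xi_0e^{j\omega t}$. By (6), (16) and the choice of $\tau$,
$$\operatorname{Re}\big(\xi_0^*\Sigma E^\tau(j\omega)\xi_0\big)\ge1-8\varepsilon\qquad\text{on }\Omega.\tag{19}$$

We next show that
$$\operatorname{Re}E^\tau_{ii}(j\omega)\ge k_\varepsilon\qquad\text{for some }i\in\{1,q\}\text{ and }\omega\in\Omega.\tag{20}$$
For $q=1$ this follows directly from (19). For $q\ge2$, put $\Phi=\sigma_1E^\tau_{1q}-\sigma_qE^\tau_{q1}$. Expanding (19) gives
$$\operatorname{Re}E^\tau_{11}+\operatorname{Re}E^\tau_{qq}-\operatorname{Im}\Phi\ge2k_0(1-8\varepsilon)\qquad\text{on }j\Omega.\tag{21}$$
In the right half-plane, $|\Phi|\le2k_0(2+k_0)$ and $\Phi(\bar s)=\overline{\Phi(s)}$. Integrate $\Phi(s)/s$ around the half-annulus $\{\omega_1\le|s|\le\omega_2,\ \operatorname{Re}s\ge0\}$. The straight sides contribute $\pm2j\int_\Omega\operatorname{Im}\Phi(j\omega)\,d\omega/\omega$, and each semicircle contributes at most $\pi\sup|\Phi|$ in modulus. Cauchy's theorem yields
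$$\left|\int_\Omega\operatorname{Im}\Phi(j\omega)\,\frac{d\omega}{\omega}\right|\le2\pi k_0(2+k_0).$$
The measure $d\omega/\omega$ has mass at least $1/\varepsilon$ on $\Omega$. Averaging (21) against it proves (20).

By (6) and (20), one of the signals $e_i\cos\omega t$ and $e_i\sin\omega t$ on $[0,\tau]$, call it $v_1$, satisfies
$$\langle Ev_1,v_1\rangle_\tau\ge k_\varepsilon\|v_1\|_\tau^2.$$
Scale it to norm $r_\varepsilon$, and let $v_2$ be its translate to $[6,T_0]$. Let $v_0$ be constant on $[0,6]$, with squared norm $3\varepsilon$. Extend both signals by zero. The two inputs $u=V(\pm v_0+v_2)$ then belong to $\mathcal U$.

Since $\int_0^6(1-e^{-t})^2dt\ge9/2$, either input gives
$$c(6)\ge9\varepsilon/4,\qquad b(6)\le3\sigma_1^2\varepsilon.$$
On $[6,T_0]$ we therefore have $\psi(c)=1$ and $b\le3\sigma_1^2\varepsilon+r_\varepsilon^2=1-\varepsilon$. Thus $z=-v_2$ on that interval. Using $O'(Hu-y)=\delta(Ev-z)$ and the time invariance of $E$, we obtain
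$$\delta^{-1}\langle O'(Hu-y),v_2\rangle_{T_0}\ge(1+k_\varepsilon)r_\varepsilon^2\pm\langle Ev_0,v_2\rangle_{T_0}.$$
Choose the sign that makes the last term nonnegative. Cauchy–Schwarz and (15) give
$$\|Hu-y\|_T\ge\delta(1+k_\varepsilon)r_\varepsilon>\gamma\delta,$$
a contradiction. ∎

**Remark 2.** We comment on the scope of these results.

(i) *The program of [1].* Its constraints include (3) and
$$\nu\ge\|S+QD\|^2+2(\|Q\|^2+1)(L_g+\|D\|)^2,$$
where $L_g\ge0$ is a Lipschitz constant. Since $\hat R=R+2\operatorname{He}(D'(S+QD))-D'QD$, they imply
$$\nu I<\hat R\le R+\big(\|S+QD\|^2+(1+\|Q\|)\|D\|^2\big)I\le R+\nu I.$$
Feasibility thus requires $R>0$. Theorem 2 has no such restriction and uses no Lipschitz constant.

(ii) *Amplitude limits.* Let $T<\infty$, let $\mathcal U=\{u:|u(t)|\le u_{\max}\}$, and put $r=u_{\max}\sqrt T$. In the proof of Lemma 1, take $|\xi|=u_{\max}$. Then $u_1,u_2\in\mathcal U$ without rescaling, and their combined squared error is at most $2\delta^2r^2$. Hence Theorem 2(i), (ii) and the first bound in (iii) hold with $\delta_T=\sqrt2\,\delta+\mu/T$. We do not claim that this constant is optimal.

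(iii) *Limitations.* The bound (5) is an assumption on the first stage, as in [1]. The system (18) contains integrators, and Theorem 3 makes no claim about the smaller class of exponentially stable systems. We do not determine the optimal factor for type I with $\min(m,p)=1$ and $\kappa>1$, or for type III outside case (b) of Theorem 3.

## IV. Case Studies

*Example 1: Passivity.* The baseline in the first example of [1] is
$$\bar G(s)=0.1+\frac{95.61-4.78s}{s^2+22.31s+46.24}.$$
The minimum of $\operatorname{Re}\bar G(j\omega)$ is approximately $-0.205$, attained near $\omega=11.4$. Formula (10) reduces to the classical shift $G=\bar G+d$, which is SD for $d=0.21$. The perturbation $\Delta C=9.53\,[1\ \ 1]$ reported in [1] changes the frequency response by more than $0.43$ at $\omega=6.8$. By Theorem 3, no linear identification method improves on the worst-case factor $2$ of the shift.

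*Example 2: A weighted gain bound.* Let $m=p=2$ and $w=|u|^2-y_1^2-10^4y_2^2$. Then $L=\operatorname{diag}(1,0.01)$, $M=I$ and $\kappa=100$. The uniform scaling (11) can also be applied here, and for a baseline of gain near one it guarantees a factor of about $101$. On the infinite horizon, (9) guarantees every factor above $6.05$ by changing only $C$ and $D$. No factor below $6.05$ can be guaranteed.

*Example 3: Mixed passivity and gain.* Let $m=p=2$ and $w=2u_1y_1+u_2^2-y_2^2$. This is the sum of a passivity supply and a gain supply, each of which has optimal factor $2$. The sum is nonsingular of type III. By Theorem 3, the error of the best dissipative linear model can be an arbitrarily large multiple of the error of the best unconstrained one.

## V. Conclusion

Under Assumptions 1 and 2, every stable baseline with a uniform error bound for a dissipative system can be made strictly dissipative by an explicit perturbation that keeps its state matrix. For types I and II on the infinite horizon, the optimal error factor is $1+(\kappa+1)/(2\sqrt\kappa)$ whenever $\kappa=1$ or $\min(m,p)\ge2$, which includes all square systems. For nonsingular supply rates of type III with $\min(m,p)\ge2$, no uniform factor exists. The remaining single-input and single-output cases, and supply rates for which $Q$ has a positive eigenvalue, are left open.
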